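\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[hidelinks]{hyperref}

\newtheorem{propo}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bh}{\widehat{\beta}}
\newcommand{\ras}{\xrightarrow{a.s.}}
\newcommand{\prox}{\mathrm{prox}_{\ell}}

\title{Sharp Asymptotics for High-dimensional Binary Linear Classification\\ by a Change of Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear classifiers trained on $p$ Gaussian features and $n$ samples, with $p/n\to\kappa$, under the logistic and Gaussian mixture models. Deng, Kammoun and Thrampoulidis found the threshold $\kappa_\star$ at which the data become separable, the almost-sure limit of the test error of logistic regression below it, and that of the max-margin classifier above it. We give a short proof of these three results, including existence and uniqueness for the equations that define the limits. From the ridge-penalized logistic estimator we form an explicit vector $h\in\R^n$, and we show by a Jacobian computation that its density is at most $5\sqrt p$ times the standard Gaussian density. Hence its entries obey the law of large numbers. Written in terms of $h$, the optimality conditions of the estimator are the sample versions of the limiting equations. The proof uses no Gaussian comparison inequality, message passing, random matrix theory or concentration of measure.
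\end{abstract}

\section{Introduction}

\paragraph{Motivation.}
Deng, Kammoun and Thrampoulidis \cite{DKT} computed the whole double-descent curve of a linear classifier trained with logistic loss. Their main result has three parts: a phase transition for separability, a formula for the error of the maximum-likelihood (ML) estimator on one side of it, and a formula for the error of the hard-margin support-vector machine (SVM) on the other.

The formulae are short, but their derivation is long. It starts from the convex Gaussian min-max theorem (CGMT) \cite{Gordon,Stojnic,TOH}, which compares the optimal \emph{values} of two min-max problems over compact sets. One must then remove the compactness assumption, reduce the auxiliary problem to scalars by several exchanges of minima and maxima, and prove strict convexity and coercivity of its limit. Finally, one analyzes perturbed problems in order to pass from values to solutions. These steps are unnecessary if one controls the law of the solution itself.

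\paragraph{Contributions.}
We prove Propositions 3.1--3.3 of \cite{DKT}, for both data models and with almost-sure convergence, from one finite-sample estimate. After a rotation, the training margins of a classifier $(\mu,b)$ are $z=\mu v+Ab$, where $v$ carries the signal and $A$ is a standard Gaussian matrix. Let $(\mu,b)$ minimize the logistic loss $\ell$ with an arbitrarily small ridge penalty, let $u=-\ell'(z)$, and put
\[
h=\frac{Ab}{\|b\|}-\sqrt{p-2}\,\frac{u}{\|u\|}.
\]
Theorem \ref{th:main} says that every event is at most $5\sqrt p$ times as likely for $h$ as for a standard Gaussian vector. Its proof uses the change-of-variables formula and the Cauchy--Binet formula.

The fourth-moment proof of the strong law of large numbers can absorb a factor $\sqrt p$, so averages over the entries of $h$ converge almost surely. We then pass to the limit in exact identities. In the non-separable regime every limit point solves the ML equations, so existence needs no separate proof, and uniqueness follows from the Cauchy--Schwarz inequality. In the separable regime the same estimator, rescaled, finds the point of least norm in a planar convex set. The phase transition comes out of these two arguments.

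\subsection{Related works}

For the well-specified logistic model, Cand\`es and Sur \cite{CS} obtained the threshold from the approximate kinematic formula \cite{ALMT}, and Sur and Cand\`es \cite{SC} obtained the ML asymptotics by approximate message passing (AMP). Besides \cite{DKT}, analyses based on the CGMT include \cite{SAH} for logistic regression and \cite{KA,MRSY} for the SVM. Koriyama and Bellec \cite{KB} prove that the ML equations are uniquely solvable by studying a convex program in a Hilbert space. Our uniqueness argument expresses the strict convexity of their program as a monotonicity inequality. Several of these papers allow losses, penalties or covariances that we do not treat.

Our computation is of Kac--Rice type. Maillard, Ben Arous and Biroli \cite{MBB} applied the Kac--Rice formula to empirical risks. The work closest to ours in method is that of Asgari, Montanari and Saeed \cite{AMS}, who use it to obtain sharp asymptotics for convex problems in a much more general setting. They bound an exponential growth rate, evaluate the determinant by random matrix theory, and then analyze a rate function on probability measures. We avoid these steps by optimizing out the signal coefficient and the norm first. The expected determinant is then a coefficient of a power series that describes the Gaussian volume of a tube. This link between determinants and tubes is the mechanism of Taylor's Gaussian kinematic formula \cite{Taylor}; we derive the instance we need directly. What we add is that convexity makes all the coefficients nonnegative, so the series dominates each of its terms, and that the series is the Gaussian density transported by an injective map. To our knowledge the resulting density bound is new.

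The idea that margins become nearly Gaussian after a multiple of $u$ is subtracted is familiar from AMP and leave-one-out analyses \cite{EK,SC}. Bellec \cite{Bellec} gives approximations of this kind with data-driven coefficients. Malik and Hassibi \cite{MH} identify the Gaussian vectors of the CGMT with the noise in AMP, assuming that the primary and auxiliary problems have the same solution. Theorem \ref{th:main} may be read as a rigorous form of that identification in our setting. Finally, reaching the max-margin classifier through a vanishing ridge penalty is an idea of Rosset, Zhu and Hastie \cite{RZH}. No result of the works cited in this section is assumed in our proofs.

\section{Learning model}

\subsection{Data generation models}

The setting is that of \cite{DKT}. A sample consists of features $x\in\R^d$ and a label $y\in\{\pm1\}$, whose law depends on a vector $\eta_0\in\R^d$. Write $f(t)=1/(1+e^{-t})$.

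\medskip\noindent\textbf{Logistic model.} Here $x\sim\Nn(0,I_d)$ and $\Pro(y=1\mid x)=f(x^T\eta_0)$.

\medskip\noindent\textbf{Gaussian mixtures (GM) model.} Here $y$ has an arbitrary law and, given $y$, $x\sim\Nn(y\eta_0,I_d)$.

\medskip
The learner receives $n$ independent samples $(w_i,y_i)$, where $w_i\in\R^p$ consists of the first $p$ entries of $x_i$. We write $\beta_0$ for the first $p$ entries of $\eta_0$.

\subsection{Classification rule}

A vector $\beta\in\R^p$ labels a fresh sample by $\mathrm{sign}(w^T\beta)$. Its risk and cosine similarity are
\[
\Rc(\beta)=\Pro\big(\mathrm{sign}(w^T\beta)\ne y\big),\qquad \Cc(\beta)=\frac{\beta^T\beta_0}{\|\beta\|\,\|\eta_0\|}.
\]
The data are \emph{separable} if some $\beta$ has $y_iw_i^T\beta\ge1$ for all $i$. With $\ell(t)=\log(1+e^{-t})$, the ML and SVM estimators are
\begin{align}
\bh&=\arg\min_\beta\ \sum_{i=1}^n\ell(y_iw_i^T\beta),\label{eq:ML}\\
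\bh&=\arg\min_\beta\ \big\{\|\beta\|:\ y_iw_i^T\beta\ge1\text{ for all }i\big\}.\label{eq:SVM}
\end{align}
As explained in \cite{DKT}, these describe the limiting direction of gradient descent on logistic loss in the non-separable and separable regimes, respectively \cite{JT,Soudry}.

\section{Sharp Asymptotics}

\subsection{Asymptotic setting}

We let $n\to\infty$ with $d/n\to\zeta\ge1$ and $p/n\to\kappa\in(0,\zeta]$, and we assume
\[
r_n:=\|\eta_0\|\to r,\qquad s_n:=\|\beta_0\|\to s=s(\kappa)\in(0,r],
\]
where $s(\cdot)$ is nondecreasing. If the vectors $\eta_0$ are random and these limits hold almost surely, we condition on them. The training sets for different $n$ may depend on each other in any way.

Let $G,H,Z$ be independent standard Gaussians. Given these, let $Y\in\{\pm1\}$ equal $1$ with probability $f(sG+\sqrt{r^2-s^2}\,Z)$. Put
\[
V=V_{r,s}=\begin{cases}GY&\text{in the logistic model},\\ G+s&\text{in the GM model}.\end{cases}
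\]
We write $(t)_-=\min\{t,0\}$ and apply scalar functions to vectors entrywise. For a vector, $\|\cdot\|$ is the Euclidean norm and $\|\cdot\|_n=\|\cdot\|/\sqrt n$. For a scalar random variable, $\|\cdot\|$ is the $L^2$ norm.

\subsection{Regimes of learning: Phase-transition}

\begin{propo}[Phase transition]\label{propo:PT}
Let $g(\kappa)=\min_{t\in\R}\E\,(H+tV_{r,s(\kappa)})_-^2$. The function $\kappa-g(\kappa)$ is strictly increasing and changes sign at a point $\kappa_\star\in(0,1/2)$. This point is the only possible solution of $g(\kappa)=\kappa$, and it is a solution if $s(\cdot)$ is continuous. In both models, with probability one:
\begin{align*}
\kappa>\kappa_\star&\ \Longrightarrow\ \text{the data are separable for all large $n$},\\
\kappa<\kappa_\star&\ \Longrightarrow\ \text{the data are non-separable for all large $n$}.
\end{align*}
\end{propo}

Appendix \ref{sec:g} proves the claims about $g$. The two implications are proved in Appendices \ref{sec:SVM} and \ref{sec:ML}, under the conditions $\kappa>g(\kappa)$ and $\kappa<g(\kappa)$, together with the next two propositions.

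\subsection{High-dimensional asymptotics}

\subsubsection{Non-separable data}

For $\lambda\ge0$, let $\prox(\cdot\,;\lambda)$ be the inverse of $t\mapsto t+\lambda\ell'(t)$. It is jointly continuous in its two arguments, and for $\lambda>0$ it is the usual proximal operator of $\ell$.

\begin{propo}[Asymptotics of ML]\label{propo:ML}
Let $\kappa<\kappa_\star$. With $P=\prox(\mu V+\alpha H;\lambda)$, the system
\begin{equation}\label{eq:system}
\E[V\ell'(P)]=0,\qquad \lambda^2\,\E[\ell'(P)^2]=\alpha^2\kappa,\qquad \lambda\,\E\Big[\frac{\ell''(P)}{1+\lambda\ell''(P)}\Big]=\kappa
\end{equation}
has exactly one solution with $\mu\in\R$, $\alpha>0$, $\lambda>0$. In both models the estimator \eqref{eq:ML} almost surely exists for all large $n$, and
\[
\Cc(\bh)\ras\frac{s\mu}{r\sqrt{\mu^2+\alpha^2}},\qquad \Rc(\bh)\ras\Pro(\mu V+\alpha H<0).
\]
\end{propo}

\subsubsection{Separable data}

\begin{propo}[Asymptotics of SVM]\label{propo:SVM}
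Let $\kappa>\kappa_\star$. For $q>0$ and $\rho\in[-1,1]$ put
\[
\eta(q,\rho)=\E\big(\rho V+\sqrt{1-\rho^2}\,H-1/q\big)_-^2-(1-\rho^2)\kappa.
\]
The equation $\min_\rho\eta(q,\rho)=0$ has exactly one solution $q^\star$, and $\eta(q^\star,\cdot)$ has exactly one minimizer $\rho^\star$. In both models the estimator \eqref{eq:SVM} satisfies
\[
\|\bh\|\ras q^\star,\qquad \Cc(\bh)\ras\frac{\rho^\star s}{r},\qquad \Rc(\bh)\ras\Pro\big(\rho^\star V+\sqrt{1-\rho^{\star2}}\,H<0\big).
\]
\end{propo}

\begin{remark}
The hypothesis of \cite[Prop.~3.3]{DKT} is printed as $\kappa<\kappa_\star$, a misprint for $\kappa>\kappa_\star$. Also, \cite{DKT} defines $\kappa_\star$ as the root of $g(\kappa)=\kappa$. Our definition agrees whenever that root exists, and it also covers discontinuous $s(\cdot)$.
\end{remark}

\section{Future work}

The proof of Theorem \ref{th:main} uses only that the total loss is smooth and convex with negative partial derivatives, so it applies to other classification losses. It does rely on rotational invariance of the penalty and of the noise features. It would be interesting to find a comparable density bound for correlated features or for $\ell_1$ penalties.

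\appendix

\section{Main Analysis Tool}\label{sec:tool}

\subsection{Reduction to two scalars}\label{sec:red}

Let $\phi$ denote the standard Gaussian density, in any dimension. The density of $V_{r,s}$ at $t$ is
\begin{equation}\label{eq:dens}
2\phi(t)\,\E f\big(st+\sqrt{r^2-s^2}\,Z\big)\quad\text{(logistic)},\qquad \phi(t-s)\quad\text{(GM)}.
\end{equation}
Thus $V$ has a positive density on $\R$, and $V_n:=V_{r_n,s_n}$ converges to $V$ in total variation and in all moments.

Use an orthonormal basis of $\R^p$ whose first vector is $\beta_0/s_n$. In both models the first coordinate of $yw$ has the law of $V_n$, and the other coordinates form an independent standard Gaussian vector. So the matrix with rows $y_iw_i^T$ is $W=[\,v\ \ A\,]$, where the entries of $v$ are iid copies of $V_n$ and $A$ is an independent standard Gaussian matrix of size $n\times(k+1)$. Here and below
\[
k=p-2.
\]
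For $\beta=(\mu,b)\in\R\times\R^{k+1}$ put $\Pi(\beta)=(\mu,\|b\|)$. The map $\Pi$ is $1$-Lipschitz, and for $\beta\neq0$
\begin{equation}\label{eq:perf}
\|\beta\|=\|\Pi(\beta)\|,\qquad \Cc(\beta)=\frac{s_n\mu}{r_n\|\beta\|},\qquad \Rc(\beta)=\Pro(\mu V_n+\|b\|H<0).
\end{equation}
The limits in Propositions \ref{propo:ML} and \ref{propo:SVM} therefore follow once we find the (nonzero) limit of $\Pi(\bh)$.

\subsection{A density bound}

Let $F(z)=\sum_i\ell(z_i)$. For $\eps>0$ let $\beta_\eps=(\mu,b)$ be the minimizer of $\frac\eps2\|\beta\|^2+F(W\beta)$, and put
\begin{equation}\label{eq:def}
\alpha=\|b\|,\qquad z=W\beta_\eps,\qquad u=-\ell'(z)\in(0,1)^n,\qquad \hat a=\frac{Ab}{\alpha},\qquad h=\hat a-\sqrt k\,\frac{u}{\|u\|}.
\end{equation}
Stationarity says that $v^Tu=\eps\mu$ and $A^Tu=\eps b$. If $b=0$, then $\mu$ and $u$ are functions of $v$ alone and $A^Tu=0$, which has probability zero. So $\alpha>0$ almost surely. With $\lambda=\alpha\sqrt k/\|u\|$, the definitions and stationarity give
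\begin{equation}\label{eq:exact}
z=\mu v+\alpha h+\lambda u,\qquad v^Tu=\eps\mu,\qquad \lambda\|u\|=\alpha\sqrt k,\qquad h^Tu+\sqrt k\,\|u\|=\eps\alpha.
\end{equation}
We also consider the training objective with only two feature columns, $v$ and $a\in\R^n$:
\[
J(\mu',\alpha',a)=\tfrac\eps2(\mu'^2+\alpha'^2)+F(\mu'v+\alpha'a).
\]

\begin{thm}\label{th:main}
Fix $n\ge2$, $k\ge1$, $\eps>0$ and $v\in\R^n$.
\begin{enumerate}
\item[(i)] The triple $(\mu,\alpha,\hat a)$ minimizes $J(\mu',\alpha',a)$ over $\mu'\in\R$, $\alpha'\ge0$ and $\|a-h\|\le\sqrt k$.
\item[(ii)] For every Borel set $B\subset\R^n$,\quad $\Pro(h\in B)\le5\sqrt k\int_B\phi$.
\end{enumerate}
\end{thm}

The problem in (i) is essentially the auxiliary problem of the CGMT. Here it has exactly the same solution as the original problem, at the price that $h$ is Gaussian only in the sense of (ii).

\begin{cor}\label{cor:LLN}
Let $\eps=\eps_n$ be any deterministic positive sequence. With probability one, the empirical law of the pairs $(v_i,h_i)$ converges weakly to the law of $(V,H)$, and $\frac1n\sum_i(v_i^4+h_i^4)$ is bounded.
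\end{cor}

On this event, uniform integrability gives
\begin{equation}\label{eq:LLN}
\frac1n\sum_{i=1}^n\varphi_n(v_i,h_i)\to\E\,\varphi(V,H)
\end{equation}
whenever $\varphi_n$ converges locally uniformly to a continuous $\varphi$ and $|\varphi_n(x)|\le C(1+\|x\|^2)$ on $\R^2$. This last step is deterministic. It therefore holds along subsequences and for functions $\varphi_n$ that depend on the data.

\section{Proofs for Appendix \ref{sec:tool}}

\subsection{Proof of Theorem \ref{th:main}}

We use the change-of-variables formula in the following form \cite[Sec.~3.3]{EG}. If $\Psi$ is a $C^1$ map from an $N$-dimensional manifold to $\R^N$, and $E$ is a Borel set, then
\begin{equation}\label{eq:cov}
\int_{\Psi(E)}\phi\ \le\ \int_E(\phi\circ\Psi)\,|\det D\Psi|,\qquad\text{with equality if $\Psi$ is injective.}
\end{equation}
The determinant is taken in orthonormal bases. We apply \eqref{eq:cov} once to pass from $A$ to $\hat a$, and once to pass from $\hat a$ to $h$. Throughout, $t=\sqrt k$.

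\medskip\noindent\textbf{The two-column problem.}
For each $a\in\R^n$, the function $J(\cdot,\cdot,a)$ is smooth and strongly convex on $\R^2$. Let $(\mu_a,\alpha_a)$ be its minimizer, $\psi(a)$ its minimum, and $u_a=-\nabla F(\mu_av+\alpha_aa)$. These are smooth in $a$ by the implicit function theorem, and
\[
v^Tu_a=\eps\mu_a,\qquad a^Tu_a=\eps\alpha_a,\qquad \nabla\psi(a)=-\alpha_au_a.
\]
Bound the quadratic term and $F$ below by their tangents at $(\mu_a,\alpha_a)$ and $\mu_av+\alpha_aa$. The first two identities then give, for all $\mu',\alpha',a'$,
\begin{equation}\label{eq:tangent}
J(\mu',\alpha',a')\ \ge\ \psi(a)-\alpha'\,u_a^T(a'-a).
\end{equation}
On the open set $\Omega=\{a:\alpha_a>0\}$ define
\[
\nu_a=\frac{u_a}{\|u_a\|}=-\frac{\nabla\psi(a)}{\|\nabla\psi(a)\|},\qquad \sigma_a=a^T\nu_a>0,\qquad T(a)=a-t\nu_a.
\]
By optimality of $\beta_\eps$, the pair $(\mu,\alpha)$ minimizes $J(\cdot,\cdot,\hat a)$. Hence $\hat a\in\Omega$, $u=u_{\hat a}$ and $h=T(\hat a)$. The point $\hat a=h+t\nu_{\hat a}$ maximizes $u^Ta'$ over the ball $\|a'-h\|\le t$, so \eqref{eq:tangent} proves (i).

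\medskip\noindent\textbf{The map $T$.}
This map is injective. Indeed, suppose that $T(a)=T(a')$ with $a\ne a'$. Then $\nu_a\neq\nu_{a'}$ and $\nu_a^T(a'-a)=t(\nu_a^T\nu_{a'}-1)<0$. So \eqref{eq:tangent} at $(\mu_{a'},\alpha_{a'},a')$ gives $\psi(a')>\psi(a)$. By symmetry $\psi(a)>\psi(a')$, a contradiction.

A sphere with one point removed has a smooth orthonormal tangent frame. Since $\nu_a$ has positive entries, we can thus choose an $n\times(n-1)$ matrix $R_a$, smooth in $a$, whose columns are an orthonormal basis of $\nu_a^\perp$. We now drop the subscript $a$ and set
\[
S=-R^T(D\nu)R=\frac{R^T(\nabla^2\psi)R}{\|\nabla\psi\|}.
\]
By \eqref{eq:tangent}, the point $a$ minimizes $\psi$ on the hyperplane $a+\nu^\perp$. Hence $S$ is positive semidefinite. Since $\nu^TD\nu=0$, the matrix $DT=I-tD\nu$ is block triangular in the basis $(\nu,R)$, and
\begin{equation}\label{eq:T}
\det DT=\det(I+tS),\qquad \phi(T(a))=\phi(a)\,e^{t\sigma-t^2/2}.
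\end{equation}

\medskip\noindent\textbf{Coordinates for the data.}
Remove one point from the unit sphere $\Sp^k\subset\R^{k+1}$. For each remaining $\theta$, let the columns of $Q=Q_\theta$ be an orthonormal basis of $\theta^\perp$, smooth in $\theta$. For $a\in\Omega$, a matrix $A$ satisfies
\begin{equation}\label{eq:KKT}
A\theta=a,\qquad A^T\nu=\sigma\theta
\end{equation}
if and only if
\[
A=\Psi(a,\theta,M):=a\theta^T+RMQ^T\qquad\text{for some }M\in\R^{(n-1)\times k}.
\]
The domain of $\Psi$ has dimension $n+k+(n-1)k=n(k+1)$, as does its target. Since $A^Tu=\eps b$, the data matrix satisfies \eqref{eq:KKT} with $a=\hat a$ and $\theta=b/\alpha$. This $\theta$ is uniform on $\Sp^k$ by rotational invariance, so it almost surely avoids the removed point.

To find the Jacobian of $\Psi$, move with velocity $(\dot a,\dot\theta,\dot M)$, where $\dot\theta=Q\omega$ and $\omega\in\R^k$. The three blocks $\dot A\theta$, $Q^T\dot A^T\nu$ and $R^T\dot AQ$ are orthonormal coordinates for the velocity $\dot A$. Differentiating \eqref{eq:KKT} and $R^TAQ=M$, and using $AQ=RM$, we get
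\begin{align*}
\dot A\theta&=\dot a-RM\omega,\\
Q^T\dot A^T\nu&=-M^TR^T(D\nu)\dot a+\sigma\omega,\\
R^T\dot AQ&=\dot M+(\text{terms linear in }\dot a\text{ and }\omega).
\end{align*}
Therefore
\[
|\det D\Psi|=\left|\det\begin{pmatrix}I_n&-RM\\-M^TR^TD\nu&\sigma I_k\end{pmatrix}\right|=\det(\sigma I_k+M^TSM).
\]
Also $\|\Psi\|_F^2=\|a\|^2+\|M\|_F^2$, so $\phi(\Psi)=(2\pi)^{-k/2}\phi(a)\phi(M)$. For Borel $E\subset\Omega$, formula \eqref{eq:cov} now gives
\begin{equation}\label{eq:law}
\Pro(\hat a\in E)\ \le\ \frac{|\Sp^k|}{(2\pi)^{k/2}}\int_E\phi(a)\ \E_M\det(\sigma I_k+M^TSM)\,da,
\end{equation}
where $M$ is a standard Gaussian matrix and $|\Sp^k|$ is the area of the sphere.

\medskip\noindent\textbf{The expected determinant.}
By rotational invariance of $M$ we may take $S$ diagonal. Let $e_j(S)$ be the $j$th elementary symmetric polynomial of its eigenvalues. The determinant of a $j\times j$ standard Gaussian matrix has second moment $j!$. By the Cauchy--Binet formula, each principal $j\times j$ minor of $M^TSM$ therefore has mean $j!\,e_j(S)$. Expanding in principal minors,
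\[
\E_M\det(\sigma I_k+M^TSM)=k!\sum_{j=0}^ke_j(S)\frac{\sigma^{k-j}}{(k-j)!}\ \le\ \frac{k!}{t^k}\,\det(I+tS)\,e^{t\sigma}.
\]
The inequality holds because the sum is the coefficient of $x^k$ in the power series $\det(I+xS)e^{x\sigma}$, all of whose coefficients are nonnegative.

Insert this in \eqref{eq:law} with $E=T^{-1}(B)$. By \eqref{eq:T}, and by \eqref{eq:cov} for the injective map $T$,
\[
\Pro(h\in B)\le C_k\int_{T^{-1}(B)}\phi(T(a))\det DT(a)\,da\le C_k\int_B\phi,\qquad C_k=\frac{|\Sp^k|\,k!\,e^{k/2}}{(2\pi k)^{k/2}}.
\]
Since $|\Sp^k|=2\pi^{(k+1)/2}/\Gamma(\frac{k+1}2)$, the duplication formula and Stirling's bound give
\[
C_k=2\,\Gamma(\tfrac k2+1)\,(2e/k)^{k/2}\le2\sqrt{\pi k}\,e^{1/(6k)}\le5\sqrt k.
\]
This proves (ii).\qed

\subsection{Proof of Corollary \ref{cor:LLN}}

Let $\varphi:\R^2\to\R$ be bounded and continuous, or let $\varphi(x)=x_1^4+x_2^4$. For $\delta>0$ consider the event
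\[
\Big|\frac1n\sum_i\varphi(v_i,h_i)-\E\,\varphi(V_n,H)\Big|>\delta.
\]
If $h$ were a standard Gaussian vector independent of $v$, the summands would be iid with fourth moments bounded in $n$. Markov's inequality for the fourth power would then bound the probability by $O(n^{-2})$. By Theorem \ref{th:main}(ii), applied conditionally on $v$, the true probability is $O(n^{-3/2})$, which is summable. By the Borel--Cantelli lemma the average converges almost surely to $\E\,\varphi(V,H)$. Countably many bounded continuous functions determine weak convergence, so the corollary follows.\qed

\section{Hard-margin SVM}\label{sec:SVM}

We assume $\kappa>g(\kappa)$, and prove eventual separability and Proposition \ref{propo:SVM}.

\medskip\noindent\textbf{The limiting problem.}
On $\R\times[0,\infty)$ define the continuous convex function
\[
L(\mu',\alpha')=\|(\mu'V+\alpha'H-1)_-\|-\alpha'\sqrt\kappa .
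\]
Choose $t$ with $\E(H+tV)_-^2<\kappa$. Then $L(ct,c)<0$ for large $c$. So $K=\{L\le0\}$ is nonempty, closed and convex, and by convexity $\{L<0\}$ is dense in it. Since $L(0,0)=1$, the unique point of $K$ of least norm is nonzero. Write it as
\[
x^\star=q^\star\big(\rho^\star,\sqrt{1-\rho^{\star2}}\big).
\]

These are the numbers in Proposition \ref{propo:SVM}. Indeed, $\eta(q,\rho)$ has the sign of $L(q\rho,q\sqrt{1-\rho^2})$. So $\eta(q,\rho)>0$ whenever $q\le q^\star$ and $(q,\rho)\ne(q^\star,\rho^\star)$, and $\eta(q^\star,\rho^\star)=0$ by continuity. For $q>q^\star$ we have $\eta(q,\rho^\star)<0$, because $\eta$ is strictly decreasing in $q$.

\medskip\noindent\textbf{A margin inequality.}
Take $\eps=e^{-n}$ in \eqref{eq:def} and work on the event of Corollary \ref{cor:LLN}. Let $q=\|\beta_\eps\|$, let $\tau=\min_iz_i$, and put
\[
L_n(\mu',\alpha')=\|(\mu'v+\alpha'h-1)_-\|_n-\alpha'\sqrt{k/n}.
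\]
By \eqref{eq:LLN}, $L_n(x_n)\to L(x)$ whenever $x_n\to x$. For $\alpha'>0$, the condition $L_n(\mu',\alpha')\le0$ says exactly that $\mu'v+\alpha'a\ge1$ entrywise for some $a$ with $\|a-h\|\le\sqrt k$.

Let $q'$ be either the norm of such a pair $(\mu',\alpha')$, or the norm of a vector $\beta'$ with $W\beta'\ge1$. Then
\begin{equation}\label{eq:margin}
\tfrac\eps2q^2+\ell(\tau)\ \le\ \tfrac\eps2q^2+F(z)\ \le\ \tfrac\eps2c^2q'^2+ne^{-c}\qquad\text{for all }c\ge0.
\end{equation}
In the first case this is Theorem \ref{th:main}(i), tested at $(c\mu',c\alpha',a)$. In the second it is the optimality of $\beta_\eps$, tested at $c\beta'$.

\medskip\noindent\textbf{Separability.}
Fix a point $(\mu',\alpha')$ at which $L<0$. It has $\alpha'>0$, and $L_n(\mu',\alpha')\le0$ for large $n$. Taking $c=n$ in \eqref{eq:margin} gives $\ell(\tau)=O(n^2e^{-n})$. Thus $\tau\ge n/2$ for large $n$, and $\beta_\eps/\tau$ separates the data.

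\medskip\noindent\textbf{Convergence.}
Now take $c=q/q'$ in \eqref{eq:margin}. This gives $\frac12e^{-\tau}\le\ell(\tau)\le ne^{-q/q'}$. Since $\tau\ge n/2$, it follows that
\begin{equation}\label{eq:ratio}
\|\beta_\eps/\tau\|\le\Big(1+\frac{2\log(2n)}{n}\Big)\,q'.
\end{equation}
Applying this to points of $\{L<0\}$ close to $x^\star$ yields $\limsup\|\beta_\eps/\tau\|\le q^\star$. On the other hand $L_n(\Pi(\beta_\eps/\tau))\le0$, as witnessed by $a=\hat a$. So every limit point of $\Pi(\beta_\eps/\tau)$ lies in $K$ and has norm at most $q^\star$. Hence $\Pi(\beta_\eps/\tau)\to x^\star$.

Finally, the SVM solution $\bh$ is the point of least norm in the convex set $\{\beta:W\beta\ge1\}$, which contains $\beta_\eps/\tau$. Therefore
\[
\|\beta_\eps/\tau-\bh\|^2\le\|\beta_\eps/\tau\|^2-\|\bh\|^2,
\]
and the right side tends to $0$ by \eqref{eq:ratio} with $q'=\|\bh\|$. So $\Pi(\bh)\to x^\star$, and \eqref{eq:perf} completes the proof.\qed

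\section{On the threshold function $g$}\label{sec:g}

Since $V$ has a positive density, the convex function $t\mapsto\E(H+tV_{r,s})_-^2$ is positive and tends to infinity as $|t|\to\infty$. By \eqref{eq:dens} it depends continuously on $s$. So its minimum $m(s)$ is attained, positive and continuous in $s$. At $t=0$ the function equals $1/2$ and has derivative $2\,\E[(H)_-]\,\E V$. This is nonzero, because the density \eqref{eq:dens} is larger at each positive point than at its negative. Thus $0<m(s)<1/2$.

The function $m$ is nonincreasing. To see this, let $0<c\le1$ and replace $G$ by $cG+\sqrt{1-c^2}\,G'$, where $G'$ is an independent standard Gaussian. In the logistic model the new variable has covariance $cs$ with the logit $sG+\sqrt{r^2-s^2}\,Z$, so its product with $Y$ has the law of $V_{r,cs}$. Hence $V_{r,cs}$ has the law of $cV_{r,s}+\sqrt{1-c^2}\,H'$, with $H'$ an independent standard Gaussian. In the GM model this identity is immediate. Jensen's inequality over $H'$ gives
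\[
\E(H+tV_{r,cs})_-^2\ge\E(H+tcV_{r,s})_-^2\ge m(s)\qquad\text{for all }t.
\]

It follows that $g(\kappa)=m(s(\kappa))$ is nonincreasing, so $\kappa-g(\kappa)$ is strictly increasing. This difference is negative for $\kappa<g(\zeta)$ and positive for $\kappa>\max\{1/4,g(1/4)\}$, and it is continuous if $s(\cdot)$ is. This proves the claims about $g$ and $\kappa_\star$ in Proposition \ref{propo:PT}.\qed

\section{Logistic regression}\label{sec:ML}

We assume $\kappa<g(\kappa)$, and prove eventual non-separability and Proposition \ref{propo:ML}. Let $\eps=\eps_n\in(0,1]$ be any deterministic sequence, and work on the event of Corollary \ref{cor:LLN}. We write $\mu_n,\alpha_n,\lambda_n$ for the scalars in \eqref{eq:exact}.

\medskip\noindent\textbf{Boundedness.}
Suppose that $q_n=\|\beta_\eps\|\to\infty$ along a subsequence, with $(\mu_n,\alpha_n)/q_n$ converging to a unit vector $(\bar\mu,\bar\alpha)$. We have $\sum_i|(z_i)_-|\le F(z)\le F(0)=n\log2$, so the numbers $|(z_i)_-|/q_n$ have average tending to $0$. Since $\lambda_nu>0$, they are at most $|v_i|+|h_i|$, so their fourth powers have bounded average. By H\"older's inequality, $\|(z)_-\|_n/q_n\to0$. Now \eqref{eq:exact} gives
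\[
\|(\mu_nv+\alpha_nh)_-\|_n\le\|(z)_-\|_n+\alpha_n\sqrt{k/n}.
\]
Dividing by $q_n$ and using \eqref{eq:LLN}, we get $\E(\bar\mu V+\bar\alpha H)_-^2\le\bar\alpha^2\kappa$. If $\bar\alpha>0$ this contradicts $\kappa<g(\kappa)$. If $\bar\alpha=0$ it contradicts the fact that $V$ takes both signs. So $(\mu_n,\alpha_n)$ is bounded.

By \eqref{eq:exact} it follows that $\|z\|_n\le C$ for some $C$. At least three quarters of the $z_i$ are then at most $2C$. So $\|u\|_n$ is bounded away from $0$, and $\lambda_n$ is bounded too.

\medskip\noindent\textbf{Existence of a solution.}
Let $(\mu,\alpha,\lambda)$ be any limit point of $(\mu_n,\alpha_n,\lambda_n)$. Put
\[
P=\prox(\mu V+\alpha H;\lambda),\qquad U=-\ell'(P)\in(0,1),\qquad\text{so that}\quad P=\mu V+\alpha H+\lambda U.
\]
The first identity in \eqref{eq:exact} says that $z_i=\prox(\mu_nv_i+\alpha_nh_i;\lambda_n)$. By \eqref{eq:LLN}, the other three become
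\begin{equation}\label{eq:limit}
\E[VU]=0,\qquad \lambda\|U\|=\alpha\sqrt\kappa,\qquad \E[HU]=-\sqrt\kappa\,\|U\|.
\end{equation}
If $\alpha=0$, then $U$ is independent of $H$ and the last equation fails. So $\alpha>0$, and then $\lambda>0$. Gaussian integration by parts gives
\[
\E[HU]=-\alpha\,\E\Big[\frac{\ell''(P)}{1+\lambda\ell''(P)}\Big].
\]
Hence \eqref{eq:limit} and \eqref{eq:system} are equivalent for $\alpha,\lambda>0$. In particular \eqref{eq:system} has a solution.

\medskip\noindent\textbf{Uniqueness.}
Take two solutions of \eqref{eq:limit} and mark the second with primes. Then
\[
\E[UP']=\alpha'\,\E[HU]+\lambda'\,\E[UU']=\lambda'\big(\E[UU']-\|U\|\,\|U'\|\big)\le0.
\]
In the same way $\E[U'P]\le0$ and $\E[UP]=\E[U'P']=0$. Therefore $\E[(U-U')(P-P')]\ge0$. Since $-\ell'$ is strictly decreasing, this forces $P=P'$ and $U=U'$ almost surely. Then
\[
(\mu-\mu')V+(\alpha-\alpha')H=(\lambda'-\lambda)U
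\]
is bounded. As $V$ and $H$ are independent and unbounded, $\mu=\mu'$ and $\alpha=\alpha'$, and so $\lambda=\lambda'$. Thus the solution is unique, and $\Pi(\beta_{\eps_n})\to(\mu,\alpha)$.

\medskip\noindent\textbf{Removing the penalty.}
It remains to choose $\eps_n$. Fix $n$ large enough that $p\le n$. Almost surely $W$ has rank $p$, so $F(W\beta)$ is strictly convex. As $\eps\downarrow0$, every finite limit point of $\beta_\eps$ is stationary for $F(W\beta)$, and hence is its minimizer $\bh$. If $\bh$ exists, then $\|\beta_\eps\|\le\|\bh\|$ and so $\beta_\eps\to\bh$. Otherwise $\|\beta_\eps\|\to\infty$. We can therefore pick a deterministic $\eps_n\in(0,1]$ such that, with probability at least $1-n^{-2}$,
\[
\text{either}\quad\|\beta_{\eps_n}\|\ge n,\qquad\text{or}\quad\bh\text{ exists and }\|\beta_{\eps_n}-\bh\|\le1/n.
\]
By the Borel--Cantelli lemma this holds almost surely for all large $n$. We have shown that $\|\beta_{\eps_n}\|$ is bounded, so the second alternative eventually holds. The data are then non-separable, since for separable data the infimum in \eqref{eq:ML} is $0$ and is not attained. Moreover $\Pi(\bh)\to(\mu,\alpha)$, and \eqref{eq:perf} completes the proof.\qed

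\end{document}
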